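\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\begin{center}
\Large\bf On medians and the estimation of biconvex sets
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A planar set is $\theta$-biconvex when every line of inclination $\theta$ or $\theta+\pi/2$ cuts it in a convex set. Cholaquidis and Cuevas proposed to estimate such a set by the biconvex (or ``rectilinear convex'') hull of a sample. Their main theorem bounds three errors by a multiple of the Hausdorff distance from the sample to the set: the Hausdorff distance between the hulls, that between their boundaries, and the distance in measure. We give a short, self-contained proof. It rests on one observation: the hull of a compact connected set consists exactly of the coordinatewise medians of its triples of points. The proof needs no regularity beyond connectedness, gives the optimal constant $\sqrt2$ in both Hausdorff bounds, and shows that the bound in measure holds for every sample size.
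\end{abstract}

\section{Introduction}\label{sec:intro}

For $\theta\in[0,\pi/2)$, put $b_1=(\cos\theta,\sin\theta)$ and $b_2=(-\sin\theta,\cos\theta)$. A set $S\subset\R^2$ is called \textbf{$\theta$-biconvex} if its intersection with each line parallel to $b_1$ or $b_2$ is convex. In computational geometry this property is known as \textit{rectilinear} or \textit{orthogonal convexity}. The associated hull $\B_\theta(A)$ is what remains of the plane after deleting all the open quadrants, with sides parallel to $b_1$ and $b_2$, that contain no point of $A$; see \citet{ott84}.

\subsection{The estimation problem}

Suppose that a compact set $S$ is observed only through a sample $\X_n$ of $n$ of its points. \citet{cc20} studied $\B_\theta(\X_n)$ as an estimator of $S$. Their main result is their Theorem 4 (numbering, and comments on proofs, refer to the arXiv version). It assumes that $\partial S$ is path-connected and $S=\overline{\operatorname{int}(S)}$. Writing $\eps_n$ for the Hausdorff distance between $S$ and $\X_n$, it states that for all $\theta$ and all $c>\sqrt2$:
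\begin{itemize}
\item $\B_\theta(\X_n)$ and $\B_\theta(S)$ are at Hausdorff distance at most $c\eps_n$, and so are their boundaries;
\item if $\partial\B_\theta(S)$ has a Minkowski content $L_0(\theta)$, then for large $n$ the two hulls differ by an area of at most $2cL_0(\theta)\eps_n$.
\end{itemize}
Almost sure consistency follows for random samples with a $\theta$-biconvex support.

The original proof, the only one we know of, uses two characterizations of biconvex sets by exterior cones (Theorems 1 and 2 of that paper). These are obtained from a case analysis of curves in $S$ and $\partial S$. The proof then shows that the sample hull contains an erosion of $\B_\theta(S)$, and reads the Hausdorff bound for the hulls from this inclusion. That last step needs a further argument, since an erosion erases the thin parts of a set; see Section \ref{sec:ex}.

\subsection{Plan and contributions}

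Our purpose is to give a simpler proof of the whole theorem. The idea is to write a point of $\B_\theta(S)$ as the median of three points of $S$, and to replace each of these by a nearest sample point. The median moves by at most $\sqrt2\,\eps_n$ and lands in $\B_\theta(\X_n)$.

Section \ref{sec:def} fixes the notation.

Section \ref{sec:median} contains the description of the hull by medians. This is our only lemma, and it takes the place of both cone characterizations.

In Section \ref{sec:est} we prove the theorem for every compact connected $S$, with $c=\sqrt2$ and for every $n$. As a by-product we obtain an error bound for the case where $\theta$ is unknown.

The examples of Section \ref{sec:ex} show that $\sqrt2$ is optimal in the Hausdorff bounds and that connectedness cannot be dropped.

\section{Notation and definitions}\label{sec:def}

We write $B(x,r)$ for the closed Euclidean disc, $B(A,r)=\bigcup_{a\in A}B(a,r)$, and $\mu$ for the Lebesgue measure. For non-empty compact sets $A$ and $C$,
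\[
d_H(A,C)=\min\{r\ge0: A\subset B(C,r),\ C\subset B(A,r)\},\qquad d_\mu(A,C)=\mu(A\triangle C).
\]
The Minkowski content of $\partial A$ is $\lim_{r\downarrow0}\mu(B(\partial A,r))/(2r)$, when this limit exists and is finite.

\medskip\noindent\textit{Quadrants and hulls}

Once $\theta$ is fixed, all coordinates refer to the basis $b_1,b_2$, whose directions we call horizontal and vertical. The four closed quadrants at $x$ are
\[
Q_\sigma(x)=\{z:\ \sigma_1(z_1-x_1)\ge0,\ \sigma_2(z_2-x_2)\ge0\},\qquad \sigma\in\{-1,1\}^2 .
\]

\begin{definition}
The \textbf{$\theta$-biconvex hull} $\B_\theta(A)$ is the complement of the union of all the open quadrants $\operatorname{int}Q_\sigma(y)$ that are disjoint from $A$.
\end{definition}

The hull contains $A$ and increases with $A$. It is closed and $\theta$-biconvex, because the complement of an open quadrant has both properties and both pass to intersections. For non-empty compact $A$ there is the well-known test
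\begin{equation}\label{test}
x\in\B_\theta(A)\iff Q_\sigma(x)\cap A\neq\emptyset\ \text{ for all four }\sigma .
\end{equation}
Indeed, if $x\in\operatorname{int}Q_\sigma(y)$, then $Q_\sigma(x)\subset\operatorname{int}Q_\sigma(y)$. Conversely, if $Q_\sigma(x)$ misses the compact set $A$, then for small $\delta>0$ so does $\operatorname{int}Q_\sigma(x-\delta\sigma)$, which contains $x$.

By \eqref{test}, $\B_\theta(A)$ lies in the \textit{bounding box} of $A$, that is, the smallest rectangle with horizontal and vertical sides that contains $A$. In particular it is compact.

\section{The ``median property'' of the biconvex hull}\label{sec:median}

For $p,q,r\in\R^2$, let $m(p,q,r)$ be the point whose $i$-th coordinate is the median of $p_i,q_i,r_i$, for $i=1,2$.

\begin{lemma}\label{lem}
Let $A\subset\R^2$ be non-empty and compact.
\begin{itemize}
\item[(a)] If $p,q,r\in A$, then $m(p,q,r)\in\B_\theta(A)$.
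\item[(b)] If $A$ is connected, every $x\in\B_\theta(A)$ lies on a horizontal or vertical segment with endpoints $p,q\in A$ (possibly equal), and $x=m(p,q,r)$ for some $r\in A$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A closed quadrant at $m(p,q,r)$ is the intersection of two half-planes, each containing at least two terms of the triple $p,q,r$. Some term lies in both, so \eqref{test} applies.

(b) By \eqref{test}, $A$ meets both $Q_\sigma(x)$ and the opposite quadrant $Q_{-\sigma}(x)$. Being connected, it meets $\partial Q_\sigma(x)$, and this holds for each $\sigma$. Hence $A$ cannot miss both a horizontal and a vertical closed ray issuing from $x$. So it meets the two horizontal rays or the two vertical ones. By symmetry, assume that it meets the horizontal rays, at $p$ and $q$, so that $p_1\le x_1\le q_1$ and $p_2=q_2=x_2$. By connectedness again, some $r\in A$ has $r_1=x_1$. Then $m(p,q,r)=x$.
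\end{proof}

\begin{remark}
For path-connected sets, the segment in (b) appears in the proof of Lemma 1 of \citet{kk15}, on tight spans in the Manhattan plane. A discrete relative of (a) is familiar in constraint satisfaction, where connected row-convex relations are closed under the median; see \citet{jcc98} and \citet{bpz09}. For other properties of connected biconvex sets in the Hausdorff metric, and of their parallel sets, see \citet{vn13}.
\end{remark}

\section{Estimation of $\theta$-biconvex sets}\label{sec:est}

\subsection{The error bounds}

A compact set $S$ with connected boundary is connected, since the segment from a point of $S$ to a nearest point of $\partial S$ stays in $S$. The following statement therefore contains Theorem 4 of \citet{cc20}.

\begin{theorem}\label{main}
Let $S\subset\R^2$ be compact and connected, let $\X_n$ be any set of $n\ge1$ points of $S$, and put $\eps=d_H(S,\X_n)$. Fix $\theta\in[0,\pi/2)$, and let $w$ and $h$ be the width and height of the bounding box of $S$. Then
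\begin{align}
d_H\big(\B_\theta(\X_n),\B_\theta(S)\big)&\le\sqrt2\,\eps,\label{sets}\\
d_H\big(\partial\B_\theta(\X_n),\partial\B_\theta(S)\big)&\le\sqrt2\,\eps,\label{bdry}\\
d_\mu\big(\B_\theta(\X_n),\B_\theta(S)\big)&\le2(w+h)\,\eps.\label{area}
\end{align}
If $\partial\B_\theta(S)$ has Minkowski content $L_0(\theta)$, then also
\begin{equation}\label{mink}
d_\mu\big(\B_\theta(\X_n),\B_\theta(S)\big)\le2\sqrt2\,L_0(\theta)\,\eps.
\end{equation}
Finally, suppose that $S$ is $\theta$-biconvex. Then $\B_\theta(S)=S$, and if $\X_n$ consists of the first $n$ terms of an iid sequence whose law has support $S$, the three distances tend to $0$ almost surely.
\end{theorem}

\begin{proof}
Write $G=\B_\theta(\X_n)$ and $H=\B_\theta(S)$, so that $G\subset H$. For each $s\in S$ choose $s'\in\X_n$ with $\|s-s'\|\le\eps$.

\medskip\noindent\textit{The hulls.} Let $x\in H$. By Lemma \ref{lem}, $x=m(p,q,r)$ with $p,q,r\in S$, and $y=m(p',q',r')$ belongs to $G$. When three numbers change by at most $\eps$ each, so does their median. Thus $\|x-y\|\le\sqrt2\,\eps$, which proves \eqref{sets}.

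\medskip\noindent\textit{The boundaries.} If $s\in S\cap Q_\sigma(x+\eps\sigma)$, then $s'\in Q_\sigma(x)$. Hence, by \eqref{test},
\begin{equation}\label{corners}
x+\eps\sigma\in H\ \text{ for all four }\sigma\quad\Longrightarrow\quad x\in G.
\end{equation}
So the distance to $H^c$ is at most $\sqrt2\,\eps$ on $G^c$, and by continuity on $\overline{G^c}$. Now any $x\in\partial G\cup\partial H$ belongs to both $H$ and $\overline{G^c}$. The disc $B(x,\sqrt2\,\eps)$ therefore meets $G\subset H$, by \eqref{sets}, and it also meets $\overline{H^c}\subset\overline{G^c}$. Being connected, it meets both $\partial G$ and $\partial H$. This proves \eqref{bdry}.

\medskip\noindent\textit{The areas.} Put
\[
H_1=(H+\eps b_1)\cap(H-\eps b_1),\qquad H_2=(H_1+\eps b_2)\cap(H_1-\eps b_2).
\]
By \eqref{corners}, $H_2\subset G$. The horizontal sections of $H$ are intervals, and passing to $H_1$ shortens each by at most $2\eps$. So $H_1\subset H$ and, by Fubini's theorem, $\mu(H\setminus H_1)\le2\eps h$. The set $H_1$ is again $\theta$-biconvex, so in the same way $\mu(H_1\setminus H_2)\le2\eps w$. Adding gives \eqref{area}.

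For \eqref{mink} it is enough to check that $w+h\le\sqrt2\,L_0(\theta)$. Every horizontal or vertical line that meets the bounding box meets the connected set $S$, and hence meets $\partial H$. So, for $t>0$, the compact set $E=\partial H+[-t,t]b_1$ has area at least $2th$. Passing to $E+[-t,t]b_2$ adds a length $t$ above and a length $t$ below each non-empty vertical section, and hence an area of at least $2tw$. The resulting set lies in $B(\partial H,\sqrt2\,t)$, so
\[
2t(w+h)\le\mu\big(B(\partial H,\sqrt2\,t)\big).
\]
Divide by $2t$ and let $t\to0$.

\medskip\noindent\textit{Consistency.} If $S$ is $\theta$-biconvex, it contains the segments of Lemma \ref{lem}(b), so $H=S$. Given $k\ge1$, cover $S$ by finitely many open discs of radius $1/k$ centred in $S$. Each has positive probability, so almost surely all of them eventually contain a sample point, and then $d_H(S,\X_n)\le2/k$. Thus $d_H(S,\X_n)\to0$ almost surely, and \eqref{sets}--\eqref{area} finish the proof.
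\end{proof}

\begin{remark}
The shift of a quadrant that gives \eqref{corners} is the idea behind the erosion inclusion of \citet[equation (8)]{cc20}. We have only written it in coordinates.
\end{remark}

\noindent\textit{Convergence rates}

Let $P$ be the sampling distribution. Its support $S$ is \textit{standard} if there are $\delta,\lambda>0$ such that $P(B(x,r))\ge\delta\mu(B(x,r))$ for all $x\in S$ and $0<r\le\lambda$. For a compact standard support, $d_H(S,\X_n)=O\big((\log n/n)^{1/2}\big)$ almost surely \citep[Theorem 3]{cue04}. As in Corollary 1 of \citet{cc20}, the three errors inherit this rate. By \eqref{area}, no assumption on the Minkowski content is needed for this.

\subsection{The case of an unknown angle}

When the angle is not given, \citet{cc20} choose it by minimizing the area of the sample hull. Their Theorem 7 gives consistency in measure, assuming that the Minkowski contents $L_0(\theta)$ are bounded and that the limits defining them are uniform in $\theta$. Inequality \eqref{area} removes these assumptions and supplies a rate.

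\begin{corollary}
Let $S$ be compact, connected and $\theta_0$-biconvex, and let $\X_n\subset S$ be finite and non-empty. Let $\hat\theta$ be any angle with $\mu(\B_{\hat\theta}(\X_n))\le\mu(\B_{\theta_0}(\X_n))$, for instance a minimizer of the area. Then
\[
d_\mu\big(\B_{\hat\theta}(\X_n),S\big)\le8\diam(S)\,d_H(S,\X_n).
\]
\end{corollary}

\begin{proof}
Put $G=\B_{\hat\theta}(\X_n)$. Since $\B_{\theta_0}(\X_n)\subset\B_{\theta_0}(S)=S$, we have $\mu(G)\le\mu(S)$. Together with \eqref{area}, this gives
\[
\mu(G\setminus S)\le\mu(S\setminus G)\le\mu\big(\B_{\hat\theta}(S)\setminus G\big)\le4\diam(S)\,d_H(S,\X_n).\qedhere
\]
\end{proof}

\section{Two examples}\label{sec:ex}

Both examples come from one configuration. Take $\theta=0$ and a point $p$ with $p_1>0$, $0<p_2\le1/3$ and $\|p\|\ge1$. Let
\[
\X_2=\{p,-p\},\qquad S=B(p,1)\cup B(-p,1),
\]
so that $d_H(S,\X_2)=1$. The two sample points differ in both coordinates, and \eqref{test} gives $\B_0(\X_2)=\partial\B_0(\X_2)=\X_2$.

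The point $z=(0,1-p_2)$ belongs to $\B_0(S)$, as it lies between the points $(\pm p_1,1-p_2)$ of $S$. It is a boundary point of $\B_0(S)$, because the open quadrant above and to the left of $z$ misses both discs. So the left-hand sides of \eqref{sets} and \eqref{bdry} are both at least the distance from $z$ to $\X_2$, which is
\begin{equation}\label{lower}
\sqrt{p_1^2+(1-2p_2)^2}.
\end{equation}

\subsection{Tangent discs: the constant is optimal}

If $\|p\|=1$, then $\partial S$ is path-connected and $S=\overline{\operatorname{int}(S)}$. As $p\to(1,0)$, the quantity \eqref{lower} tends to $\sqrt2$. The constant in \eqref{sets} and \eqref{bdry} therefore cannot be lowered, even under these additional regularity assumptions.

\subsection{Distant discs: connectedness is needed}

As $p_1\to\infty$, the quantity \eqref{lower} is unbounded. So, for disconnected sets, \eqref{sets} and \eqref{bdry} fail with any constant. On the other hand, the proof of \eqref{corners} does not use connectedness. Hence, for every compact $S$,
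\[
\{x: B(x,\sqrt2\,\eps)\subset\B_\theta(S)\}\subset\B_\theta(\X_n)\subset\B_\theta(S).
\]
These inclusions alone thus do not imply the Hausdorff bounds. Lemma \ref{lem} supplies the step in which connectedness is used.

\end{document}
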